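\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathsf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\ts}{\theta_\star}
\newcommand{\pmin}{\pi_{\min}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Optimal stratification for the Wang-Landau algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much the Wang-Landau algorithm can gain from the choice of its
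strata. For a Metropolis dynamics with symmetric proposals, no partition into $d$
strata brings the relaxation time of the limiting kernel below the $d$-th root of
the unbiased one, up to a factor which measures the increase of the target density
in one proposal. A similar bound holds for the asymptotic variance. For local
proposals on a finite graph, we characterize the best relaxation time by a routing
problem, up to a square and to polynomial factors. In particular, for every Ising
system with $N$ spins and bounded local fields, some partition into $O(N/\ln N)$
strata gives a polynomial relaxation time, and this order is optimal. These
partitions are not claimed to be efficiently computable.
\end{abstract}

\section{Introduction}

The Wang-Landau algorithm~\cite{WL} samples a multimodal distribution $\pi$ by
cutting the state space into $d$ strata and learning, along a Metropolis
trajectory, weights which make these strata equally likely. Fort, Jourdain, Kuhn,
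Leli\`evre and Stoltz~\cite{FJKLS} proved that the weights converge without any
truncation and satisfy a central limit theorem. They also observed that the
asymptotic covariance $d^2U_\star$ given by the best step-sizes cannot be lowered by
a gain matrix. Their analysis leaves one design parameter free, namely the
partition. This paper is about what can and cannot be gained by optimizing it.

\subsection{Free energy biasing and the choice of the strata}

Let $\cP=(\X_1,\dots,\X_d)$ be a partition of the state space, or equivalently a
reaction coordinate with $d$ values. In the long run, the algorithm behaves like the
Metropolis chain whose target is the \emph{flat histogram distribution}
\begin{equation}\label{eq:flat}
\pi_\cP=\frac1d\sum_{i=1}^d\pi(\,\cdot\mid\X_i).
\end{equation}
The relaxation time $\tau(\cP)$ of this chain limits the rate of ergodicity
in~\cite[Proposition~3.1]{FJKLS} and controls the variance
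in~\cite[Theorem~3.6]{FJKLS}.

The convergence theory of the algorithm and of its
variants~\cite{LLC,AL,JR,FJKLS,FJLS,DL} takes the partition as given. Efficiency has
been examined for particular coordinates in particular models: a three-state chain
in~\cite{FJKLS2}, mean-field spin systems for related samplers in~\cite{MP,BR}, and
energy levels of lattice models, numerically, in~\cite{Dayal}. The usual general
criterion asks that the conditional distributions given the coordinate be easy to
sample, see~\cite{LRS} and~\cite[Section~1.4]{ELM}. This is a sufficient condition
on a given coordinate. It does not tell whether a good coordinate exists when $\pi$
has a very large number of wells, nor how many values such a coordinate must take.

Other works optimize the bias itself. The frequencies of fixed strata are tuned
in~\cite{THT}, and an unconstrained biasing potential for a Langevin dynamics is
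optimized in~\cite{CLSV}. Closest to our upper bounds is a theorem of Olesker-Taylor
and Zanetti~\cite{OZ}. On any connected graph, they use a weighted spanning tree to
build a reversible chain whose equilibrium is close to $\pi$ and whose relaxation
time is at most of the order of the squared diameter. There, all the transition
probabilities may be chosen freely. In the Wang-Landau algorithm, the bias takes
only $d$ values, and these values are not free either, since~\eqref{eq:flat}
determines them from the partition.

\subsection{Objectives and main results}

Let $\tau_d$ be the infimum of $\tau(\cP)$ over the partitions with at most $d$
strata, for a fixed target and a fixed symmetric proposal. Thus $\tau_1$ is the
relaxation time of the unbiased Metropolis chain. Let $\Lambda$ be the largest factor
by which one proposal multiplies the density $\pi$ on average (see~\eqref{eq:Lambda}).
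Our first result is the lower bound
\[
\tau_d\geq\frac{\tau_1^{1/d}}{e\Lambda},
\]
which holds on general state spaces. Under the assumptions of~\cite{FJKLS}, we also
prove a $d$-th root lower bound on the asymptotic variance of the adaptive
algorithm, in terms of the flux through a bottleneck. It applies to $d^2U_\star$.

We then consider local proposals on a finite graph. Suppose that two independent
samples of $\pi$ can be joined by a random path of length $\ell$ whose mean
occupation measure is at most $K\pi$, and let $F_d$ be the infimum of
$\ell^2K^{1/d}$ over such paths. We prove that
\[
F_d^{1/2}\ \lesssim\ \tau_d\ \lesssim\ F_d ,
\]
where the omitted factors are polynomial in $d$, $\Lambda$, $\ln(1/\min\pi)$ and the
inverse of the smallest probability of proposing a neighbor. Neither exponent can be
improved uniformly in $d$. For $d=1$, the upper bound is the canonical path
bound~\cite{DS,Sin}. The effect of $d$ well-chosen strata is therefore to replace the
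congestion $K$ by its $d$-th root, the length being unaffected.

Two consequences are worth stating here. For a Lipschitz potential on a torus of
fixed dimension, with Gaussian steps proportional to the temperature, the best $d$
strata divide the Arrhenius exponent exactly by $d$. For any Ising system with $N$
spins and bounded local fields, frustrated or not, a single reaction coordinate with
$O(N/\ln N)$ values makes the relaxation time of the single-flip dynamics polynomial.
This many values are needed for the Curie-Weiss model at low temperature. For the
low-temperature ferromagnet on a box of side $n$ in dimension $\nu\geq2$, the right
order is $n^{\nu-1}/\ln n$.

These results concern the limiting kernel and the asymptotic variance, and not the
transient phase in which the weights are learnt. Moreover, our partitions are built
from complete knowledge of $\pi$. They show what free energy biasing can achieve,
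but do not give a practical way to find a reaction coordinate.

Several of the ideas that we use are classical. A $d$-th root is familiar from
multilevel splitting~\cite{GHSZ}, and the need for consecutive levels to overlap is
known for tempering~\cite{WSH}. The passage from a rapidly mixing chain to a flow is
due to Sinclair~\cite{Sin}, and flows are used to build faster chains in~\cite{CLP}.
We bound path lengths by entropy dissipation, in the spirit of~\cite{OV,EM}. The step
which is specific to the flat histogram is the calibration of the masses of the
strata (Lemma~\ref{lem:funnel}). It relies on a pruned version of the subtree weights
of~\cite{OZ}.

\medskip

Section~\ref{sec:description} fixes the notation and recalls the algorithm. The
results are stated in Section~\ref{sec:results}, and all the proofs are given in
Section~\ref{sec:proofs}.

\section{Description of the problem}
\label{sec:description}

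\subsection{Notation and preliminaries}

The state space $\X$ is Polish and carries a reference measure $\lambda$, which is
not concentrated on one point. Measures are identified with their densities, and we
write $\mu(f)=\int f\mu\,d\lambda$. Moves are proposed according to
$q(x,y)\lambda(dy)$, with $q$ symmetric. For a non-negative integrable $\mu$ and a
bounded $f$, set
\[
\cE_\mu(f)=\frac12\iint q(x,y)\,\big(\mu(x)\wedge\mu(y)\big)\,
\big(f(x)-f(y)\big)^2\,\lambda(dx)\lambda(dy).
\]
As a function of $\mu$, this quantity is homogeneous, non-decreasing and
superadditive. When $\mu$ is a probability density, $\cE_\mu$ is the Dirichlet form
of the Metropolis kernel with target $\mu$. The \emph{relaxation time} $\tau(\mu)$ is
the best constant in the inequality $\Var_\mu(f)\leq\tau(\mu)\,\cE_\mu(f)$. It is at
least $1/2$, since $\cE_\mu\leq2\Var_\mu$.

We use the perturbation argument of Holley and Stroock~\cite{HS} in the following
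form. If $aw\leq\mu\leq bw$ for a finite measure $w$, then
\begin{equation}\label{eq:HS}
\Big(\forall f,\ \ \inf_{c}w\big((f-c)^2\big)\leq C\,\cE_w(f)\Big)
\quad\Longrightarrow\quad\tau(\mu)\leq Cb/a .
\end{equation}
Indeed, $\Var_\mu(f)\leq b\inf_cw((f-c)^2)$ and $\cE_w\leq\cE_\mu/a$.

By a partition with $d$ strata we mean a measurable partition
$\cP=(\X_1,\dots,\X_d)$ such that $\ts(i)=\pi(\X_i)>0$ for all $i$. Writing $I(x)$ for
the index of the stratum of $x$, we have
\begin{equation}\label{eq:cover}
\pi_\cP(x)=\frac{\pi(x)}{d\,\ts(I(x))}\geq\frac{\pi(x)}d .
\end{equation}
We set $\tau(\cP)=\tau(\pi_\cP)$ and
$\tau_d=\inf\{\tau(\cP):\cP\text{ has at most $d$ strata}\}$.

\subsection{The linearized Wang-Landau algorithm}

Fix a partition with $d\geq2$ strata. For a positive probability vector $\theta$ on
$\{1,\dots,d\}$, let $P_\theta$ be the Metropolis kernel with target
$\pi_\theta\propto\pi/\theta(I)$. Given step-sizes $(\gamma_n)$, the algorithm
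of~\cite{FJKLS} draws $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$ and sets
\[
\theta_{n+1}=\theta_n+\gamma_{n+1}\,\theta_n(I(X_{n+1}))\,
\big(\mathbf e_{I(X_{n+1})}-\theta_n\big),
\]
where $(\mathbf e_i)$ is the canonical basis of $\mathbb R^d$. The vector $\theta_n$
estimates $\ts$. To compare different partitions on the same task, we also consider
the importance sampling estimator of $\pi(f)$,
\[
\widehat\pi_n(f)=\frac{\sum_{k=1}^n\theta_{k-1}(I(X_k))\,f(X_k)}
{\sum_{k=1}^n\theta_{k-1}(I(X_k))}.
\]

\section{Efficiency of the best partition}
\label{sec:results}

\subsection{Assumptions on the target and on the proposal}
\label{sec:assumptions}

The first assumption is in force throughout.
\begin{enumerate}
\item[\textbf{A1}] The proposal density $q$ is symmetric, and
$0<\inf\pi\leq\sup\pi<\infty$.
\end{enumerate}
It allows us to define
\begin{equation}\label{eq:Lambda}
\Lambda=\sup_{x\in\X}\ \frac1{\pi(x)}\int q(x,y)\,\pi(y)\,\lambda(dy).
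\end{equation}
Averaging the ratio under $\pi$ shows that $\Lambda\geq1$. This constant is of order
one when a proposal changes $\ln\pi$ by a bounded amount, however high the barriers
of $\pi$ may be.

The second assumption collects the remaining hypotheses of~\cite{FJKLS}. It is needed
only in statements about the asymptotic variance.
\begin{enumerate}
\item[\textbf{A2}] One has $\inf q>0$. The sequence $(\gamma_n)$ is deterministic,
non-increasing and $[0,1)$-valued, with $\sum\gamma_n=\infty$ and
$\sum\gamma_n^2<\infty$.
\end{enumerate}
The construction of partitions is carried out for local proposals on a graph.
\begin{enumerate}
\item[\textbf{A3}] The space $\X$ is a finite connected graph and $\lambda$ is the
counting measure. For $x\neq y$, $q(x,y)\geq1/\Delta$ if $x$ and $y$ are adjacent, and
$q(x,y)=0$ otherwise.
\end{enumerate}
Under A3, we denote by $D$ the diameter of the graph and by $\pmin$ the minimum of
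$\pi$. The positivity required in A2 is obtained by replacing $q$ with
$q_\varepsilon=(1-\varepsilon)q+\varepsilon/|\X|$. For $\varepsilon\leq1/2$, this
multiplies each $\tau(\cP)$ by at most $2$. Since there are finitely many partitions,
it also divides each $\tau(\cP)$ by at most $2$ when $\varepsilon$ is small enough.
All the bounds on $\tau_d$ proved under A3 thus carry over to the setting
of~\cite{FJKLS}.

\subsection{Asymptotic variance of the algorithm}

Under A1 and A2, the following facts are proved in~\cite[Proposition~3.1 and
Theorems~3.3, 3.4 and~3.6]{FJKLS}. There is $\rho>0$ such that
$\|P_\theta^n(x,\cdot)-\pi_\theta\|_{\rm TV}\leq2(1-\rho)^n$ for all $\theta$, $x$
and $n$. Almost surely, $\theta_n\to\ts$. For bounded $f$,
$n^{-1}\sum_{k\leq n}f(X_k)\to\pi_\cP(f)$ almost surely. Finally, if $\gamma_n=d/n$
for large $n$, then $\sqrt n(\theta_n-\ts)$ is asymptotically Gaussian with
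covariance $d^2U_\star$, where $U_\star$ is the asymptotic covariance of
$\ts(I)(\mathbf e_I-\ts)$ along the chain $P_{\ts}$.

The next statement follows from these facts by a standard argument, given in
Section~\ref{sec:proofclt}. A similar result for an adaptive diffusion
is~\cite[Theorem~3]{ELM}.

\begin{prop}\label{prop:clt}
Assume A1 and A2, and let $\cP$ have $d\geq2$ strata. For any bounded $f$,
$\sqrt n\,(\widehat\pi_n(f)-\pi(f))$ converges in distribution to a centered Gaussian
law with variance
\begin{equation}\label{eq:sigma}
\sigma^2_\cP(f)=2\sup_u\frac{\Cov_\pi(f,u)^2}{\cE_{\pi_\cP}(u)}
-d\,\pi\Big(\ts(I)\,(f-\pi(f))^2\Big),
\end{equation}
the supremum being over bounded non-constant $u$. Moreover,
$\sigma_\cP^2(f)\leq2d\,\tau(\cP)\Var_\pi(f)$, and
$\sigma^2_\cP(f)=d^2\,v^TU_\star v$ when $f=\sum_iv_i\un_{\X_i}$.
\end{prop}

An upper bound on $\tau(\cP)$ therefore bounds the asymptotic variance of the
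adaptive algorithm for all observables at once.

\subsection{Lower bounds valid for all partitions}

The following theorem is proved in Section~\ref{sec:prooflower}.

\begin{theo}\label{theo:lower}
Assume A1, and let $\cP$ be any partition with $d$ strata.
\begin{enumerate}[a)]
\item One has $\tau_1\leq(e\Lambda)^{d-1}\,\tau(\cP)^d$. Consequently,
$\tau_d\geq\tau_1^{1/d}/(e\Lambda)$.
\item Assume also A2 and $d\geq2$. Let $S\subset\X$ satisfy
$s=\pi(S)(1-\pi(S))>0$, and let $\Phi=\cE_\pi(\un_S)$ be the equilibrium flux of the
unbiased chain out of $S$. Then
\[
\sigma^2_\cP(\un_S)\geq\frac{s^2}{4\Lambda\,\Phi^{1/d}}-d\,s .
\]
\end{enumerate}
\end{theo}

When $S$ is a union of strata, b) is a lower bound on $d^2U_\star$, and it holds
however $S$ and its complement are subdivided. The idea of the proof is that a large
gap between two consecutive values of $\ts$ is itself a bottleneck for the biased
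chain. Each additional stratum can thus extend the useful range of the bias only by
a factor of order $\Lambda\tau(\cP)$.

The constant $\Lambda$ cannot be dropped. In the three-state chain of~\cite{FJKLS2},
where $\pi\propto(1,\varepsilon,1)$, both $\tau_1$ and $\Lambda$ are of order
$1/\varepsilon$, while the strata $\{1,3\}$ and $\{2\}$ give a bounded relaxation
time.

\subsection{Construction of good partitions}

Assume A3. A \emph{random path of length $\ell$} is a random sequence
$(Z_1,\dots,Z_\ell)$ in which consecutive terms are equal or adjacent. Its
\emph{occupation measure} is the probability
$m(x)=\ell^{-1}\sum_{t}\PP(Z_t=x)$. We call the path an \emph{$(\ell,K)$-routing} if
$Z_1$ and $Z_\ell$ are independent with law $\pi$, and $m\leq K\pi$. This forces
$K\geq1$ and $\ell\geq D+1$. In Section~\ref{sec:proofupper}, we turn any routing into
a partition.

\begin{theo}\label{theo:upper}
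Assume A1 and A3. If an $(\ell,K)$-routing exists, then for every $d\geq1$,
\[
\tau_d\leq2^{17}\,d^3\Delta^3\Lambda^2\ \ell^2K^{1/d}.
\]
\end{theo}

It is natural to take for strata the level sets of $m/\pi$, because the Metropolis
chain with target $m$ relaxes quickly. This is not enough. The flat histogram gives
mass $1/d$ even to a level set which $m$ hardly charges, and such a set may become a
new trap. We first add to $m$ some auxiliary measures, which relax quickly as well
and give every level set the right mass.

\subsection{Characterization of the optimal relaxation time}

Conversely, every good partition yields a routing. Set $L=\ln(8d/\pmin)$ and
\[
F_d=\inf\big\{\ell^2K^{1/d}:\text{ an $(\ell,K)$-routing exists}\big\}.
\]

\begin{theo}\label{theo:converse}
Assume A1 and A3. If a partition with at most $d$ strata has relaxation time $\tau$,
then there is an $(\ell,K)$-routing with
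\begin{equation}\label{eq:converse}
\ell\leq9L\sqrt\tau,\qquad K\leq3d\sqrt\tau\,(e\Lambda\tau)^{d-1}.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\frac{\sqrt{F_d}}{21\,L\sqrt\Lambda}\ \leq\ \tau_d\ \leq\
2^{17}\,d^3\Delta^3\Lambda^2\,F_d .
\end{equation}
\end{theo}

The proof is in Section~\ref{sec:proofconverse}. As for Cheeger's inequality, both
sides of~\eqref{eq:main} are needed. This is shown by two examples on a segment,
given in Section~\ref{sec:proofsharp}.

\begin{prop}\label{prop:sharp}
For each $d\geq2$, there are two families of examples satisfying A1 and A3 with
$\Delta=2$ and $\Lambda\leq2$, such that:
\begin{enumerate}[a)]
\item in the first, $F_d$ is arbitrarily large compared with any power of $L$, and
$\tau_d\geq c\,F_d/(dL)^2$ for a universal $c>0$;
\item in the second, indexed by the powers of two $n\geq2$, one has $L=O(d\ln n)$,
$\tau_d=O(d^2n^2\ln n)$ and $F_d\geq n^{4-3/d}/25$.
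\end{enumerate}
\end{prop}

\subsection{Applications to continuous potentials and to spin systems}

The three corollaries below are proved in Section~\ref{sec:proofcoro}. The first one
makes no assumption on the shape of the target.

\begin{coro}\label{coro:any}
Under A1 and A3,
\[
\tau_d\leq2^{17}d^3\Delta^3\Lambda^2\,\min\Big\{(D+1)^2\,\pmin^{-1/d},\ \
|\X|^2\big(15\,\tau_1\ln(8/\pmin)\big)^{1/d}\Big\}.
\]
\end{coro}

By the first term, $\lceil\ln(1/\pmin)\rceil$ strata always give a relaxation time
polynomial in $\Delta$, $\Lambda$, $D$ and $\ln(1/\pmin)$. By the second, the $d$-th
root in Theorem~\ref{theo:lower} is attained whenever powers of $|\X|$ are
negligible. This covers the low-temperature regime in fixed dimension, in a setting
where $\inf q>0$ holds without modification.

\begin{coro}\label{coro:torus}
Let $U$ be a Lipschitz function on the torus $\X=(\mathbb R/\mathbb Z)^\nu$. For
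$\beta\geq3$, let $\pi\propto e^{-\beta U}$, and let the proposal increments be centered
Gaussian with covariance $\beta^{-2}\mathrm{Id}$. There are $c,C>0$, depending only on
$U$ and $\nu$, such that for all $d\geq1$,
\[
c\,\tau_1^{1/d}\leq\tau_d\leq C\,d^3\beta^{2\nu+1}\,\tau_1^{1/d}.
\]
In particular, if $\beta^{-1}\ln\tau_1\to E$ as $\beta\to\infty$, then
$\beta^{-1}\ln\tau_d\to E/d$.
\end{coro}

Consider finally $\X=\{-1,1\}^N$ with $N\geq2$, the proposal which flips a uniformly
chosen spin, and
\[
\pi(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad
\max_i\Big(|h_i|+\sum_{j\neq i}|J_{ij}|\Big)\leq\beta,
\]
where $J$ is symmetric with entries of arbitrary signs. Let
$W=\max_k\sum_{i\leq k<j}|J_{ij}|$, for any chosen numbering of the spins. One always
has $W\leq\beta N/2$.

\begin{coro}\label{coro:spin}
There is $C_\beta$, depending only on $\beta$, such that
$\tau_d\leq C_\beta\,d^3N^5e^{4W/d}$ for all $d\geq1$.

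Moreover, set $M=N$ for the Curie-Weiss model without field at a fixed temperature
below the critical one. Set $M=n^{\nu-1}$ for the nearest-neighbor ferromagnet on
$\{1,\dots,n\}^\nu$, $\nu\geq2$, without field and with free boundary, at a fixed and
sufficiently low temperature. In both cases there are $c,C>0$, independent of $N$ and
$d$, such that
\[
c\,\frac Md-C\leq\ln\tau_d\leq C\,\frac Md+C\ln N .
\]
\end{coro}

In these two models, $\tau_d$ is thus polynomial in $N$ if and only if $d$ is at
least of order $M/\ln N$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:clt}}
\label{sec:proofclt}

Let $g_\theta=d\,\theta(I)(f-\pi(f))$, so that $\pi_\theta(g_\theta)=0$ for every
$\theta$. On bounded functions, the operator $\mathrm{Id}-P_\theta+\pi_\theta$ is
locally Lipschitz in $\theta$, and its inverse
$\mathrm{Id}+\sum_{n\geq1}(P_\theta^n-\pi_\theta)$ is bounded uniformly in $\theta$.
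Hence $\widehat g_\theta=(\mathrm{Id}-P_\theta+\pi_\theta)^{-1}g_\theta$ is uniformly
bounded, is locally Lipschitz in $\theta$ for the supremum norm, and solves
$\widehat g_\theta-P_\theta\widehat g_\theta=g_\theta$. Since $\theta_n\to\ts$, a
summation by parts gives, almost surely,
\[
\sum_{k=1}^ng_{\theta_{k-1}}(X_k)=
\sum_{k=1}^n\Big(\widehat g_{\theta_{k-1}}(X_k)
-P_{\theta_{k-1}}\widehat g_{\theta_{k-1}}(X_{k-1})\Big)
+O\Big(1+\sum_{k=1}^n\gamma_k\Big).
\]
The remainder is $o(\sqrt n)$ because $\sum\gamma_k^2<\infty$. The main term is a
martingale with bounded increments. Write $g=g_{\ts}$ and
$\widehat g=\widehat g_{\ts}$. By the law of large numbers, the predictable variation
of this martingale, divided by $n$, converges to
\[
\pi_\cP\big(\widehat g^{\,2}-(P_{\ts}\widehat g)^2\big)
=2\pi_\cP(g\,\widehat g)-\pi_\cP(g^2).
\]
Likewise, $\frac dn\sum_{k\leq n}\theta_{k-1}(I(X_k))\to1$. The martingale central
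limit theorem gives the convergence, with
$\sigma^2_\cP(f)=2\pi_\cP(g\,\widehat g)-\pi_\cP(g^2)$.

By reversibility and the Cauchy-Schwarz inequality,
$\pi_\cP(g\,\widehat g)=\sup_u\pi_\cP(gu)^2/\cE_{\pi_\cP}(u)$, which is at most
$\tau(\cP)\pi_\cP(g^2)$. By~\eqref{eq:cover}, $\pi_\cP(gu)=\Cov_\pi(f,u)$ and
$\pi_\cP(g^2)=d\,\pi(\ts(I)(f-\pi(f))^2)\leq d\Var_\pi(f)$. This
proves~\eqref{eq:sigma} and the upper bound. If $f=\sum_iv_i\un_{\X_i}$, then
$g=d\,\ts(I)\,v^T(\mathbf e_I-\ts)$, which gives the last claim.

\subsection{Proof of Theorem~\ref{theo:lower}}
\label{sec:prooflower}

Write $\mu=\pi_\cP$ and $\tau=\tau(\cP)$. Number the strata so that
$\ts(1)\geq\dots\geq\ts(d)$. Then $\mu=\omega_k\pi$ on $\X_k$, where
$\omega_k=1/(d\,\ts(k))$ is non-decreasing in $k$ and $\omega_1\leq1$. For
$0\leq k\leq d$, let $R_k=\bigcup_{i>k}\X_i$ and $b_k=\pi(R_k)$. Outside $R_k$ we have
$\mu\leq\omega_k\pi$, so that for $k\geq1$,
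\begin{equation}\label{eq:interface}
\cE_\mu(\un_{R_k})\leq\int_{R_k}\int_\X q(x,y)\,\omega_k\,\pi(y)\,
\lambda(dy)\lambda(dx)\leq\Lambda\,\omega_k\,b_k .
\end{equation}

\begin{proof}[Proof of a)]
We may assume $\tau<\infty$. Let $1\leq k<d$. We have
$\Var_\mu(\un_{R_k})=\frac kd\,\mu(R_k)$ and $b_k\leq\mu(R_k)/\omega_{k+1}$.
By~\eqref{eq:interface}, it follows that $\omega_{k+1}/\omega_k\leq\Lambda\tau d/k$.
Taking the product over $k$ and using $d^{d-1}/(d-1)!\leq e^{d-1}$, we obtain
\begin{equation}\label{eq:range}
\sup_\X\frac\mu\pi=\omega_d\leq\frac{\omega_d}{\omega_1}\leq(e\Lambda\tau)^{d-1}.
\end{equation}
Since $\mu/\omega_d\leq\pi\leq\mu/\omega_1$, \eqref{eq:HS} gives
$\tau_1\leq\tau(e\Lambda\tau)^{d-1}$. As $e\Lambda\tau\geq1$, the weaker bound
$\tau_1\leq(e\Lambda\tau)^d$ also holds for partitions with fewer than $d$ strata. This
gives the bound on $\tau_d$.
\end{proof}

\begin{proof}[Proof of b)]
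Let $\delta=(\Phi/\Lambda)^{1/d}\in(0,1]$. As $\delta\leq\Phi^{1/d}$, it is enough to
prove that $\sigma^2_\cP(\un_S)\geq s^2/(4\Lambda\delta)-ds$. The right-hand side is
negative if $\delta>\pi(S)/2$, so we assume $\delta\leq\pi(S)/2$.

Let $k\geq1$ be the first index such that $b_k\leq\delta\,b_{k-1}$. It exists because
$b_d=0$. Since $b_0=1$, we have $b_{k-1}\geq\delta^{d-1}$ and $b_k\leq\delta$. In
addition, $\omega_kb_{k-1}\leq\mu(R_{k-1})\leq1$.

We use the test function $u=\un_{S\setminus R_k}$. In $\cE_\mu(u)$, the pairs of points
outside $R_k$ contribute at most $\omega_k\Phi$. The pairs with exactly one point in
$R_k$ contribute at most $\cE_\mu(\un_{R_k})$, and the other pairs contribute nothing.
By~\eqref{eq:interface},
\[
\cE_\mu(u)\leq\frac{\Phi+\Lambda b_k}{b_{k-1}}\leq2\Lambda\delta .
\]
On the other hand, $\Cov_\pi(\un_S,u)=\pi(S\setminus R_k)(1-\pi(S))\geq s/2$. The last
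term of~\eqref{eq:sigma} is at most $ds$ in absolute value, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:upper}}
\label{sec:proofupper}

Let $Z$ be an $(\ell,K)$-routing with occupation measure $m$, and set
$B=2\Delta\Lambda$. We rely on two lemmas, whose proofs are postponed to
Section~\ref{sec:technical}.

\begin{lemma}\label{lem:path}
Let $Y$ be a random path of length $j$ with occupation measure $\mu$. For all
$t,t'\leq j$ and all $f$,
\[
\PE\big[(f(Y_t)-f(Y_{t'}))^2\big]\leq2j^2\Delta\,\cE_\mu(f).
\]
\end{lemma}

\begin{lemma}\label{lem:funnel}
Let $1\leq s\leq1/(2\pmin)$. There is a random path of length $2\ell$, whose first term
has law $\pi$, and whose occupation measure $m_s$ satisfies
\[
m_s\leq Bs\,\pi\qquad\text{and}\qquad
\pi\Big(\Big\{\frac{m_s}\pi\geq\frac s2\Big\}\Big)\geq\frac1{2Bs}.
\]
Moreover, $m_1=\pi$.
\end{lemma}

\subsubsection{Definition and calibration of the strata}

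Set $A=16\,dB\,K^{1/d}$ and $s_k=A^{k-1}$. Let $n$ be the largest $k\leq d$ such that
$s_k\leq1/(2\pmin)$. It exists because $\pmin\leq1/2$. Define
\[
w=m+\sum_{k=1}^nm_{s_k},\qquad r=\frac w\pi .
\]
The total mass of $w$ is $n+1\leq2d$, and $r\geq1$. The partition $\cP$ is given by
\[
\X_k=\Big\{\frac{s_k}2\leq r<\frac{s_{k+1}}2\Big\}\quad(k<n),\qquad
\X_n=\Big\{r\geq\frac{s_n}2\Big\}.
\]
By Lemma~\ref{lem:funnel} and Markov's inequality, for $k\leq n$,
\[
\frac1{2Bs_k}\leq\pi\Big(\Big\{r\geq\frac{s_k}2\Big\}\Big)\leq\frac{4d}{s_k}.
\]
Since $4d/s_{k+1}\leq1/(4Bs_k)$, we deduce that
\begin{equation}\label{eq:masses}
\frac1{4Bs_k}\leq\ts(k)\leq\frac{4d}{s_k},\qquad1\leq k\leq n .
\end{equation}
In particular, $\cP$ has exactly $n$ strata.

Let us check that $r\leq3As_k$ on $\X_k$. This is clear for $k<n$. If $n=d$, then
$m/\pi\leq K\leq A^d=As_n$. If $n<d$, then $m/\pi\leq1/\pmin<2As_n$ by the choice of
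$n$. In both cases, $\sum_km_{s_k}/\pi\leq2Bs_n\leq As_n$, which gives the bound for
$k=n$. Together with~\eqref{eq:masses} and the identity $w/\pi_\cP=n\,r\,\ts(I)$, this
yields
\begin{equation}\label{eq:calibrated}
\frac n{8B}\leq\frac w{\pi_\cP}\leq12\,n\,d\,A\qquad\text{on }\X .
\end{equation}

\subsubsection{The Poincar\'e inequality}

Let $f$ satisfy $\pi(f)=0$. Since $Z_1$ and $Z_\ell$ are independent,
Lemma~\ref{lem:path} gives
\[
\pi(f^2)=\frac12\,\PE\big[(f(Z_1)-f(Z_\ell))^2\big]
\leq\ell^2\Delta\,\cE_m(f)\leq\ell^2\Delta\,\cE_w(f).
\]
Each of the $n+1$ summands $\mu$ of $w$ is the occupation measure of a path $Y$ of
length at most $2\ell$ whose first term has law $\pi$. Averaging the inequality
$f(Y_t)^2\leq2f(Y_1)^2+2(f(Y_t)-f(Y_1))^2$ and using Lemma~\ref{lem:path} again, we get
\[
\mu(f^2)\leq2\pi(f^2)+16\,\ell^2\Delta\,\cE_\mu(f).
\]
We sum these inequalities. By superadditivity of $\mu\mapsto\cE_\mu(f)$,
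\[
w(f^2)\leq(2n+18)\,\ell^2\Delta\,\cE_w(f)\leq20\,d\,\ell^2\Delta\,\cE_w(f).
\]
By~\eqref{eq:HS} and~\eqref{eq:calibrated},
\[
\tau(\cP)\leq96\,dAB\times20\,d\,\ell^2\Delta
=122880\,d^3\Delta^3\Lambda^2\,\ell^2K^{1/d},
\]
which proves the theorem.

\subsubsection{Proofs of the technical lemmas}
\label{sec:technical}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
The number of crossings of an edge $\{x,y\}$, in either direction, is at most twice
the number of visits to $x$, and at most twice the number of visits to $y$. Its
expectation is thus at most $2j\,(\mu(x)\wedge\mu(y))$. By the Cauchy-Schwarz
inequality,
\[
\PE\big[(f(Y_t)-f(Y_{t'}))^2\big]
\leq j\,\PE\sum_{i<j}\big(f(Y_{i+1})-f(Y_i)\big)^2
\leq2j^2\sum_{\{x,y\}}\big(\mu(x)\wedge\mu(y)\big)\big(f(x)-f(y)\big)^2 .
\]
The last sum runs over the edges, on which $\Delta\,q(x,y)\geq1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:funnel}]
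Choose a vertex $o$ with $\pi(o)=\pmin$, and a breadth-first spanning tree rooted at
$o$. Its depth is at most $D\leq\ell-1$. Working from the leaves to the root, set
\[
v(x)=\pi(x)+\sum_{y\text{ unmarked child of }x}v(y),
\]
and mark $x$ if $v(x)\geq s\,\pi(x)$. An unmarked $y$ has $v(y)<s\,\pi(y)$. By A3
and~\eqref{eq:Lambda}, the neighbors of $x$ have total mass at most
$\Delta\Lambda\,\pi(x)$. Hence, for every $x$,
\begin{equation}\label{eq:v}
v(x)\leq(1+s\Delta\Lambda)\,\pi(x)\leq Bs\,\pi(x).
\end{equation}

Draw $Y_1$ from $\pi$. Let the path move toward the root, one edge per step, until it
stands on a marked vertex or on $o$, and let it stay there up to time $2\ell$. By
induction from the leaves, $v(x)$ is the probability that the path visits $x$. Thus
$m_s\leq v\leq Bs\,\pi$.

Let $G$ be the set of marked vertices. A path which visits $x\in G$ is at $x$ from
time $\ell$ on. Therefore $m_s(x)\geq v(x)/2\geq s\,\pi(x)/2$ on $G$. The path can end
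outside $G$ only if $o$ is unmarked, and it then does so with probability
$v(o)<s\pmin\leq1/2$. It follows that $\sum_{x\in G}v(x)\geq1/2$,
and~\eqref{eq:v} gives $\pi(G)\geq1/(2Bs)$. Finally, when $s=1$ every vertex is marked,
so the path is constant and $m_1=\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:converse}}
\label{sec:proofconverse}

Let $\mu$ be the flat histogram distribution of the partition, $P$ its Metropolis
kernel, and $\kappa(y,z)=\mu(y)P(y,z)$. By~\eqref{eq:cover} and~\eqref{eq:range},
\begin{equation}\label{eq:sandwich}
\pi/d\leq\mu\leq(e\Lambda\tau)^{d-1}\pi .
\end{equation}
Let $p_t=e^{t(P-\mathrm{Id})}$ and $T=\tau L$. Since $\tau\geq1/2$ and $L\geq\ln16$,
both $T$ and $L\sqrt\tau$ exceed $1$. The spectral bound
$|p_t(x,y)/\mu(y)-1|\leq e^{-t/\tau}/\min\mu$ gives
\begin{equation}\label{eq:mixed}
p_T(x,\cdot)\leq\frac98\,\mu\qquad\text{for all }x .
\end{equation}

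\subsubsection{Short paths from a given point}

Fix $x$, and let $u_t=p_t(x,\cdot)/\mu$. Consider the net current
\[
\cJ(y,z)=\int_0^T\kappa(y,z)\,\big(u_t(y)-u_t(z)\big)\,dt .
\]
It is antisymmetric, it is supported by the edges of the graph, and
$\sum_z\cJ(y,z)=\un_{y=x}-p_T(x,y)$. We decompose the flow $\cJ^+$ into self-avoiding
paths and cycles, discard the cycles, and give weight $p_T(x,x)$ to the path reduced
to $x$. This produces a random self-avoiding path $\Gamma_x$ issued from $x$. Its
endpoint has law $p_T(x,\cdot)$, and it uses each oriented edge $(y,z)$ with
probability at most $\cJ(y,z)^+$.

The mean number of steps of $\Gamma_x$ is thus at most $\sum_{\{y,z\}}|\cJ(y,z)|$, where
the sum runs over the edges. To bound this sum, note that the entropy
$\mu(u_t\ln u_t)$ is non-negative, starts from $\ln(1/\mu(x))\leq L$, and decreases at
rate
\[
\mathcal D(t)=\sum_{\{y,z\}}\kappa(y,z)\,\big(u_t(y)-u_t(z)\big)
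\big(\ln u_t(y)-\ln u_t(z)\big).
\]
We have $(a-b)^2\leq(a+b)(a-b)(\ln a-\ln b)$ for $a,b>0$, and
$\sum_{\{y,z\}}\kappa(y,z)(u_t(y)+u_t(z))\leq1$. Two applications of the Cauchy-Schwarz
inequality then give
\[
\sum_{\{y,z\}}|\cJ(y,z)|\leq\int_0^T\sqrt{\mathcal D(t)}\,dt\leq\sqrt{TL}=L\sqrt\tau .
\]
Call $\Gamma_x$ \emph{short} if it has at most $4L\sqrt\tau$ steps. This event has
probability at least $3/4$.

We also need to control the visits. For every $z$,
\[
\PP(z\in\Gamma_x)\leq\un_{z=x}+\sum_y\cJ(y,z)^+
\leq\un_{z=x}+\int_0^T(p_tP)(x,z)\,dt .
\]
Since $\pi\leq d\mu$ and $\mu$ is invariant,
\begin{equation}\label{eq:visits}
\sum_x\pi(x)\,\PP(z\in\Gamma_x)\leq d\,(1+T)\,\mu(z)\leq2dT\mu(z).
\end{equation}

\subsubsection{Construction of the routing}

Let $\eta_x(z)$ be the probability that $\Gamma_x$ is short and ends at $z$. The measure
$\eta_x$ has mass at least $3/4$ and is bounded by $\frac98\mu$, by~\eqref{eq:mixed}.
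For any $x$ and $x'$, the mass of $\eta_x\wedge\eta_{x'}$ is therefore at least
$\frac34+\frac34-\frac98=\frac38$.

Draw $x$ and $x'$ independently from $\pi$, and then $y$ from the normalized measure
$\eta_x\wedge\eta_{x'}$. Draw $\Gamma_x$ and $\Gamma_{x'}$, each conditioned to be short
and to end at $y$. Follow the first path from $x$ to $y$, then the second one backward
to $x'$. Repeat the last point until the sequence has
$\ell=\lfloor8L\sqrt\tau\rfloor+1\leq9L\sqrt\tau$ terms.

Given $(x,x')$, the law of each half is at most $8/3$ times its unconditioned law.
By~\eqref{eq:visits}, the mean number of visits to $z$ before the final repetitions is
at most $\frac{32}3dT\mu(z)$. The repetitions add at most $\pi$ to the occupation
measure. As $T/\ell\leq\sqrt\tau/8$, this measure satisfies
\[
m\leq\pi+\frac43\,d\sqrt\tau\,\mu\leq3d\sqrt\tau\,(e\Lambda\tau)^{d-1}\,\pi ,
\]
where we used~\eqref{eq:sandwich} and $\sqrt{2\tau}\geq1$. This
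proves~\eqref{eq:converse}.

Finally, $3\sqrt\tau\leq2e\Lambda\tau$ and $(2d)^{1/d}\leq2$, so that
$K^{1/d}\leq2e\Lambda\tau$. Hence
$F_d\leq162\,e\,\Lambda L^2\tau^2\leq21^2\Lambda L^2\tau^2$, which is the lower bound
in~\eqref{eq:main}. The upper bound is Theorem~\ref{theo:upper}.

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{sec:proofsharp}

In both examples, $\X$ is a segment of $\mathbb Z$. Each neighbor is proposed with
probability $1/2$, the remaining probability at an endpoint being that of staying.

\begin{proof}[Proof of a)]
Let $H\geq3$, $n\geq2dH$, $\X=\{-n,\dots,n\}$ and $\pi(x)\propto e^{H|x|/n}$. Then
$\Lambda\leq2$ and $H\leq L\leq H+\ln(24dn)$. Going straight to the destination and
waiting there gives a routing with $\ell=2n+1$ and $m\leq\pi+1/\ell\leq(1+e^H)\pi$. Thus
$n^2\leq F_d\leq18\,n^2e^{H/d}$.

Let $\mu$ be the flat histogram distribution of a partition with at most $d$ strata,
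and let $\varepsilon=(2H/n)\,e^{-(H-3)/d}$. Consider the sites $0\leq x<n-n/H$, of which
there are at least $n-n/H$. At most $n/(2H)$ of them have $\mu(x)>2H/n$. Within one
stratum, $\mu$ is proportional to $e^{Hx/n}$ on these sites, so at most
$1+n(H-3)/(dH)$ of them have $\varepsilon\leq\mu(x)\leq2H/n$. The set $G$ of those with
$\mu(x)<\varepsilon$ therefore satisfies $|G|\geq3n/(2H)-d\geq n/H$.

Let $f(x)=|G\cap(-\infty,x)|$. Then $\cE_\mu(f)\leq|G|\varepsilon/2$. The function $f$
equals $0$ on $\{x\leq0\}$ and $|G|$ on $\{x\geq n-n/H\}$. These sets have $\pi$-mass at
least $1/2$ and $(1-1/e)/2\geq1/4$ respectively. By~\eqref{eq:cover},
$\Var_\mu(f)\geq|G|^2/(8d^2)$. Hence
\[
\tau_d\geq\frac{n^2\,e^{(H-3)/d}}{8\,d^2H^2}\geq c\,\frac{F_d}{(dL)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of b)]
Let $n=2^j$ and $H=2j(d-1)$. Take a segment with $2H+n$ sites, let $a(x)$ be the
distance from $x$ to the nearest endpoint, and let $\pi(x)\propto2^{-(a(x)\wedge H)}$.
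The normalizing constant lies between $2$ and $5$. We have $\Lambda\leq2$ and
$L=O(d\ln n)$.

Take the strata $\{2j(k-1)\leq a<2jk\}$ for $1\leq k<d$, and the plateau
$\{a\geq H\}$, which has $n$ sites. The flat histogram distribution $\mu$ equals
$1/(dn)$ on the plateau and is at least $1/(2dn^2)$ elsewhere. By the Cauchy-Schwarz
inequality,
\[
\Var_\mu(f)\leq(\max f-\min f)^2
\leq\cE_\mu(f)\sum_x\frac2{\mu(x)\wedge\mu(x+1)}\leq10\,dHn^2\,\cE_\mu(f).
\]
This is the bound on $\tau_d$. On the other hand, any routing has $\ell\geq n$ and goes
from the left endpoint to the right one with probability at least $1/25$. Its
occupation measure is then at least $1/(25\ell)$ on the plateau, so that
$K\geq2^H/(25\ell)$. As $2^H=n^{2d-2}$, we obtain
$\ell^2K^{1/d}\geq n^{4-3/d}/25$.
\end{proof}

\subsection{Proofs of the corollaries}
\label{sec:proofcoro}

\begin{proof}[Proof of Corollary~\ref{coro:any}]
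Following a shortest path and waiting at its end gives a $(D+1,1/\pmin)$-routing. For
the second bound, Theorem~\ref{theo:converse} with one stratum gives a routing with
$\ell K\leq27\,\tau_1\ln(8/\pmin)$. Erase its loops, and repeat the last point until the
length is $|\X|$. The new occupation measure is at most
$(1+\ell K/|\X|)\,\pi\leq15\,\tau_1\ln(8/\pmin)\,\pi$. In both cases we conclude by
Theorem~\ref{theo:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:torus}]
Here $c$ and $C$ depend only on $U$ and $\nu$, and may change from line to line. If
$\xi$ is a standard Gaussian vector, then $\Lambda\leq\PE\,e^{\mathrm{Lip}(U)|\xi|}\leq C$.
The lower bound follows from Theorem~\ref{theo:lower}.

For the upper bound, cut the torus into $n^\nu$ equal cubes, with $n=\lceil\beta\rceil$.
Consider the finite model whose states are the cubes, whose target is
$\bar\pi(Q)=\pi(Q)$, and in which each of the $2\nu$ neighbors is proposed with
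probability $1/(2\nu)$. Its quantities are denoted with a bar. The density $\pi$ varies
by a bounded factor on the union of two adjacent cubes. Hence $\bar\Lambda\leq C$ and
$\ln(8/\min\bar\pi)\leq C\beta$, and Corollary~\ref{coro:any} gives
$\bar\tau_d\leq Cd^3\beta^{2\nu+1}\bar\tau_1^{1/d}$. It remains to show that
$\tau_d\leq C\bar\tau_d$ and $\bar\tau_1\leq C\tau_1$.

A partition of the set of cubes induces a partition of the torus. The two flat
histogram distributions satisfy $c\,n^\nu\bar\mu(Q)\leq\mu\leq C\,n^\nu\bar\mu(Q)$ on each
cube $Q$. Let $\bar f(Q)$ and $V(Q)$ be the mean and the variance of $f$ under the
uniform law on $Q$. Since $q(x,y)\geq c\,n^\nu$ when $x$ and $y$ lie in equal or adjacent
cubes,
\[
\cE_\mu(f)\geq c\,\big(\bar\mu(V)+\bar\cE_{\bar\mu}(\bar f)\big),
\qquad\text{while}\qquad
\Var_\mu(f)\leq C\,\big(\bar\mu(V)+\Var_{\bar\mu}(\bar f)\big).
\]
As $\bar\tau_d\geq1/2$, this gives $\tau_d\leq C\bar\tau_d$.

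Now let $f$ be constant on each cube, so that $\Var_\pi(f)=\Var_{\bar\pi}(f)$. If $Q$ and
$Q'$ are at graph distance $k$, then $q\leq Cn^\nu e^{-ck^2}$ on $Q\times Q'$. This pair
thus contributes at most $Ce^{-ck^2}\bar\pi(Q)(f(Q)-f(Q'))^2$ to $\cE_\pi(f)$. We apply
the Cauchy-Schwarz inequality along a shortest path from $Q$ to $Q'$, on which
$\bar\pi\geq e^{-Ck}\bar\pi(Q)$. A given edge is used by at most $(2k+1)^{2\nu}$ pairs at
distance $k$. Therefore
\[
\cE_\pi(f)\leq C\sum_{k\geq1}k\,(2k+1)^{2\nu}e^{Ck-ck^2}\ \bar\cE_{\bar\pi}(f)
\leq C\,\bar\cE_{\bar\pi}(f),
\]
which gives $\bar\tau_1\leq C\tau_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:spin}]
Here $\Delta=N$ and $\Lambda\leq e^{2\beta}$. We use the classical paths behind the
cut-width bound~\cite{JS,BKMP}. Let $x$ and $y$ be independent with law $\pi$. For
$0\leq k\leq N$, let
\[
z=(y_1,\dots,y_k,x_{k+1},\dots,x_N),\qquad z'=(x_1,\dots,x_k,y_{k+1},\dots,y_N),
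\]
and set $Z_{k+1}=z$. The map $(x,y)\mapsto(z,z')$ is a bijection. Only the couplings
$J_{ij}$ with $i\leq k<j$ contribute to the ratio of $\pi(x)\pi(y)$ to $\pi(z)\pi(z')$, so
this ratio is at most $e^{4W}$. Summing over $z'$ shows that the law of $Z_{k+1}$ is at
most $e^{4W}\pi$. We obtain an $(N+1,e^{4W})$-routing, and Theorem~\ref{theo:upper} gives
the first claim.

In both special models, $W\leq\beta M$. For the box, this follows by numbering the sites
lexicographically: among the first $k$ sites, only the last $n^{\nu-1}$ can have a
neighbor with a number larger than $k$. This gives the upper bound on $\ln\tau_d$ for
$d\leq N$, and then for all $d$ since $\tau_d$ is non-increasing. For the lower bound, we
use the known estimate $\tau_1\geq c\,e^{cM}$. It is proved for Glauber dynamics by a
bottleneck argument in~\cite[Theorem~15.3]{LP} for the Curie-Weiss model, and
in~\cite{Tho} for the box. The flip rates of these dynamics are within constant factors
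of the Metropolis ones, so the estimate applies here. We conclude by
Theorem~\ref{theo:lower}.
\end{proof}

\end{document}
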